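# Inverse Differential Games with Approximated Cost Function Structures Are NP-Hard for Two Players and One State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Differential Game (IDG) methods based on the Hamilton-Jacobi-Bellman (HJB) equations identify costs by linear regression when the cost basis fits the observed feedback Nash equilibrium exactly. We show that, unless P = NP, no polynomial-time method extends this guarantee to all bases that fit approximately. For one fixed two-player game with scalar linear dynamics, and with an interval and a piecewise rational cost basis as input, it is NP-hard to distinguish two cases. In the first, some costs in the span have a unique equilibrium whose gains are within $\varepsilon$ of the observed ones. In the second, every equilibrium of all such costs has gain error above $1/7$, whatever the control weights. Here $\varepsilon$ may be exponentially small. Without any complexity assumption, every method that depends continuously on the basis also fails. For the same dynamics with known control weights and a known nominal cost, we locate the onset of hardness up to a constant factor. If $\gamma$ is the distance of the linearized HJB equations from singularity, a convex program is optimal within a factor of four when the best error is below $\gamma/30$. At a constant multiple of $\gamma$, even a constant error is NP-hard to attain.

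## I. Introduction

An IDG asks for cost functions under which observed behavior is a Nash equilibrium. Direct methods search for the costs whose equilibrium is closest to the Ground Truth (GT), and they solve a game for every candidate. Indirect methods avoid this expense by fitting the optimality conditions. Karg, Varga and Hohmann [1] give indirect offline and online methods for nonlinear games. They insert the identified strategies into the coupled HJB equations, which leaves one linear regression per player.

Their guarantees need a cost basis with which the HJB equations can hold exactly. For an approximate basis, [1, Lemma 5] finds that the recovered equilibrium differs from the GT in general, and gives no bound on the difference. In [2], a residual is called *trustworthy* if minimizing it gives the smallest trajectory error that the basis permits. That work finds that the Minimum Principle residual can lack this property, and its authors suspect the same of all residual-based methods. These findings leave open whether a better residual, or some other efficient method, could guarantee a small error whenever a very small error is achievable.

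Several results bear on this question. Small HJB residuals certify approximate equilibria [3]. Bounds on the prediction error are known for static games under monotonicity assumptions [4] and for linear-quadratic-Gaussian games [5]. Best-fit inverse optimization of static convex programs is NP-hard [6]. For the forward problem, scalar linear-quadratic games can have several feedback equilibria [7], and the stability of scalar equilibria under perturbations is studied in [8], [9]. Our constructions use the classical multiplicity in [7]. We know of no earlier inapproximability result for IDGs.

We answer the question negatively with two players and one state. Section III treats the cost model of [1], with unknown control weights. Theorem 1 excludes all polynomial-time methods unless P = NP. Theorem 2 unconditionally excludes all continuous methods, including the offline algorithm of [1]. This confirms the suspicion of [2] for these two classes of methods in the feedback setting. Section IV treats known control weights and determines, up to a constant, the error level at which hardness begins. All lower bounds are worst-case statements about specially constructed bases, and they concern exact equilibria.

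## II. Problem Formulation

On $\mathcal X=[-L,L]$, consider
$$\dot x=ax+u_1+u_2,\qquad a=\tfrac74, \tag{1}$$
with feedback strategies $u_i=\mu_i(x)$ and value functions
$$V_i=\int_0^\infty Q_i(x)+R_{ii}\mu_i^2+R_{ij}\mu_j^2\,dt,\qquad \{i,j\}=\{1,2\}.$$
As in [1], $R_{ii}>0$, $R_{ij}\ge0$, and $Q_i$ is $C^1$ and positive definite. A strategy pair is admissible if it is $C^1$, vanishes at $0$, stabilizes (1) on $\mathcal X$, and has finite $C^2$ value functions.

*Definition 1:* An admissible pair is a feedback Nash equilibrium (FNE) if no admissible unilateral deviation lowers the deviating player's value at any state.

We use the normalized quantities
$$k_i=-\frac{\mu_i}{x},\qquad \lambda=k_1+k_2-a,\qquad q_i=\frac{Q_i}{R_{ii}x^2},\qquad \rho_i=\frac{R_{ij}}{R_{ii}}.$$
The closed loop is $\dot x=-\lambda(x)x$, so stability means $\lambda>0$ for $x\neq0$. The HJB equations then take the following form.

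***Lemma 1:*** An admissible pair is an FNE if and only if, for both players and all $x\ne0$,
$$2\lambda k_i-k_i^2=\rho_ik_j^2+q_i. \tag{2}$$
Every $C^1$ solution of (2) with $\lambda>0$ on $\mathcal X$ is admissible.

*Proof:* Changing variables from time to state gives
$$V_i(x)=R_{ii}\int_0^x\xi\left[\lambda-2(k_j-a)+\frac{(k_j-a)^2+\rho_ik_j^2+q_i}{\lambda}\right]d\xi .$$
For fixed $k_j$, choosing $k_i$ amounts to choosing $\lambda>0$. The bracket is strictly convex in $\lambda$ and is minimal exactly when
$$\lambda^2=(k_j-a)^2+\rho_ik_j^2+q_i. \tag{3}$$
This is equivalent to (2), which is therefore sufficient. If (3) fails at some $x_0\ne0$, a small smooth change of $k_i$ near $x_0$ is admissible and lowers $V_i(L)$ or $V_i(-L)$. Finally, (2) gives $V_i'=2R_{ii}k_ix$, which proves the last claim. ∎

*Assumption 1:* The IDG method knows (1), the GT FNE $\mu^*$ and its value functions exactly. It is given basis vectors $\psi_1,\psi_2$. The gains $k_i^*$ and the functions $\psi_i/x^2$ are $C^1$ on $\mathcal X$.

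A *member* of the cost function structure is a choice of $R_{ii}>0$, $R_{ij}\ge0$ and positive definite $Q_i=\beta_i^\top\psi_i$. The *error* of an FNE with gains $k_i$ is
$$E=\max_i\sup_{x\in\mathcal X}|k_i(x)-k_i^*(x)|.$$
Remark 1 relates $E$ to trajectories. In statements about running time, input functions are piecewise rational, with rational breakpoints and coefficient lists written in binary.

*Problem 1 (Approximate IDG Problem):* Under Assumption 1, find a member that has an FNE with error as small as possible.

We ask much less of a method than optimality.

*Definition 2:* A method is *weakly trustworthy* on a family of instances if for every $\eta>0$ there is an $\varepsilon>0$ with the following property. Whenever some member has a unique FNE and its error is at most $\varepsilon$, the method returns a member having an FNE with error at most $\eta$.

## III. Inverse Differential Games with Unknown Control Weights

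### A. Exact Structures and a Single Player

Two elementary lemmas show that hardness needs both an inexact basis and a second player. The first rests on the linearity used in [1].

***Lemma 2:*** It can be decided in polynomial time whether some member has an FNE with error zero.

*Proof:* Normalize $R_{ii}=1$ and insert $k=k^*$ in (2). Clearing denominators on each piece gives a linear system of polynomial size for $(\rho_i,\beta_i)$. By (2), $q_i$ is determined by $\rho_i$ and is nonincreasing in it. It thus suffices to take the smallest feasible $\rho_i\ge0$ and to test $q_i>0$ for $x\ne0$ with Sturm sequences. ∎

***Lemma 3:*** Remove player 2 from (1), and let $r=\sup|q-q^*|/\lambda^*$ be the weighted HJB residual of a member. Its unique optimal feedback satisfies $E\le r\le2E+E^2$.

*Proof:* Equation (3) becomes $\lambda^2=a^2+q$. Hence $q-q^*=(k-k^*)(\lambda+\lambda^*)$, where $0<\lambda\le\lambda^*+E$ and $\lambda^*\ge a>1$. ∎

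With the normalization $R=1$, the residual $r$ is convex in $\beta$. For one player, its minimizers are therefore optimal up to a factor of about two at small errors.

### B. Approximated Cost Function Structures

We first solve (2) for $\rho_1=\rho_2=0$. Write $g=k_2$ and $p=q_2$. The equation of player 2 gives
$$g>0,\qquad \lambda=\tfrac12(g+p/g),\qquad k_1=\lambda+a-g.$$
The equation of player 1 becomes
$$q_1=F(g,p):=\tfrac14(g+p/g)^2-(g-a)^2. \tag{4}$$
For $p=2$ we have $\lambda\ge\sqrt2$ and
$$k_1=K(g):=\tfrac74+\tfrac1g-\tfrac g2,\qquad F(g,2)=\tfrac{27}{16}+H(g),$$
where
$$H(g)=(g-1)^2w(g),\qquad w(g)=\frac{4+8g-3g^2}{4g^2}.$$
The function $w$ decreases on $(0,2]$, with $w(3/4)=133/36$, $w(1)=9/4$ and $w(2)=1/2$. We need two facts.

(a) The function $h(g)=(g-1)\sqrt{w(g)}$ is a diffeomorphism from $(0,2)$ onto $(-\infty,1/\sqrt2)$, because
$$h'(g)=\frac{4+g(3g+2)(2-g)}{4g^3\sqrt{w(g)}}>0 .$$

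(b) The only positive solution of $H(g)=29/16$ is $g=1/2$. Indeed, $H=h^2$ is strictly decreasing on $(0,1]$. On $[1,4]$ we have $H\le\frac9{16}\cdot\frac73=\frac{21}{16}$, and $H<0$ for $g\ge4$.

**The GT game.** Let $S(\xi)=3\xi^2-2\xi^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Put
$$g^*(x)=\tfrac12+\tfrac14S(x-1)+\tfrac12\sum_{l\ge0}(-1)^lS(x-3l-2),\qquad \sigma=g^*-1 .$$
Thus $g^*=1/2$ for $x\le1$, and $g^*$ rises to $3/4$ on $[1,2]$. On each window $W_l=[3l+2,3l+3]$, the function $\sigma$ moves between $-1/4$ and $1/4$, with nonzero derivative in the interior. It is constant between windows. The GT costs are
$$R_{ii}^*=1,\quad R_{ij}^*=0,\quad Q_1^*=x^2F(g^*,2),\quad Q_2^*=2x^2. \tag{5}$$
By Lemma 1, $k^*=(K(g^*),g^*)$ is an FNE. This game is fixed for the rest of the section. Only $L=3\nu+4$ and the basis vary.

**The bases.** For $l=1,\dots,\nu$, let
$$\chi_l(x)=S(x-3l-1)-S(x-3l-3).$$
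This function equals $1$ on $W_l$ and is supported on the cell $[3l+1,3l+4]$. For $(c,b)\in\mathbb R^\nu\times\mathbb R^\nu$, define the injective linear map
$$\Lambda(c,b)=w(g^*)\sum_{l=1}^\nu\left(b_l\chi_l^2-2c_l\sigma\chi_l\right),$$
and put $P_{c,b}=H(g^*)+\Lambda(c,b)$. On cell $l$,
$$P_{c,b}=w(g^*)\left[(\sigma-c_l\chi_l)^2+(b_l-c_l^2)\chi_l^2\right]. \tag{6}$$
The window $W_0$ is never perturbed.

Let $\mathcal A=d_0+\operatorname{span}(d_1,\dots,d_m)\subset\mathbb R^{2\nu}$, with $d_1,\dots,d_m$ independent. To this affine space we assign the structure
$$\psi_1=x^2\big(q_1^*+\Lambda(d_0),\ \Lambda(d_1),\dots,\Lambda(d_m)\big)^\top,\qquad\psi_2=x^2. \tag{7}$$
In any member, the first entry $s$ of $\beta_1$ is positive, since $Q_1=sQ_1^*$ for $x\le4$. Hence
$$Q_1=sx^2\left(\tfrac{27}{16}+P_{c,b}\right)$$
for a unique $(c,b)\in\mathcal A$, which we call the *code* of the member.

The next two lemmas show that a small error imposes quadratic equations on the code.

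***Lemma 4:*** There is an absolute constant $C_0\in\mathbb N$ with the following property. Let $0<\delta\le1/16$ and $c_l^2\le b_l\le\delta^2$ for all $l$. Replace $Q_1^*$ in (5) by $x^2(27/16+P_{c,b})$. The resulting game has a unique FNE, and $\|q_1-q_1^*\|_{C^1}\le C_0\delta$. If $b_l=c_l^2$ for all $l$, then also $E\le C_0\delta$.

*Proof:* Write $P=P_{c,b}$. By (6), $P\ge0$, so the cost is positive definite. The $C^1$ bound holds because the cells have disjoint interiors and the functions in $\Lambda$ have uniformly bounded $C^1$ norms.

By Lemma 1 and (4), the gain $g=k_2$ of an FNE solves $H(g)=P$. Fact (b) forces $g=1/2$ for $x\le1$. On $[1,2]$ we have $P>0$, so continuity keeps $g<1$. For $x\ge2$,
$$P\le\tfrac{133}{36}\left(\tfrac14+\delta\right)^2<0.37<H(2),$$
so $g$ never reaches $2$. By (a), the FNEs correspond through $y=h(g)$ to the $C^1$ functions $y$ with $y^2=P$ and $y<0$ for $x\le2$.

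The zeros of $P$ are the midpoint of $W_0$ and, for each $l$ with $b_l=c_l^2$, the point of $W_l$ where $\sigma=c_l$. Near each zero, $P$ is the square of a $C^1$ function with a simple zero. A $C^1$ square root must change sign at these points and cannot change sign elsewhere. This rule defines exactly one $y$, and that $y$ is $C^1$.

If $b_l=c_l^2$ for all $l$, then
$$y=\sqrt{w(g^*)}\Big(\sigma-\sum_lc_l\chi_l\Big),$$
so $|y-h(g^*)|\le2\delta$. Both functions take values in a fixed compact subinterval of $(-\infty,1/\sqrt2)$. There $h^{-1}$ and $K\circ h^{-1}$ are Lipschitz, which gives the bound on $E$. ∎

Taking $c=b=0$ shows that the GT game has a unique FNE, as [1] requires. The converse below covers all members, including those with wrong control weights or large coefficients.

***Lemma 5:*** Suppose a member of (7) has an FNE with $|k_1-k_1^*|\le1/7$ on $[2,L]$. Then its code satisfies $b_l=c_l^2$ for all $l$.

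*Proof:* Since $\psi_2=x^2$, the function $q_2$ is constant. By (3) for player 2, both $\lambda$ and $k_2$ are functions of $k_1$ alone. By (2) for player 1, so is $q_1$. Hence there is a function $\Phi$ such that
$$P_{c,b}(x)=\Phi(k_1(x)),\qquad x\in[2,L].$$

At the ends of every window, $k_1^*$ takes the values $K(3/4)=65/24$ and $K(5/4)=77/40$. At the midpoint $5/2$ of $W_0$ it equals $K(1)=9/4$. The two gaps, $11/24$ and $13/40$, exceed $2/7$. Thus $\kappa=k_1(5/2)$ lies strictly between the endpoint values of $k_1$ on every window.

On $W_0$ we have $P_{c,b}=H(g^*)\ge0$, with equality at $5/2$. Therefore $\Phi(\kappa)=0$, and $\Phi\ge0$ on a neighborhood of $\kappa$.

For $l\ge1$, the intermediate value theorem gives an interior point $x_l$ of $W_l$ with $k_1(x_l)=\kappa$. So $P_{c,b}$ vanishes at $x_l$ and is nonnegative nearby. On $W_l$,
$$P_{c,b}=w(g^*)\,(\sigma^2-2c_l\sigma+b_l),$$
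where $w(g^*)>0$ and $\sigma$ is continuous and strictly monotone. The quadratic factor thus has a real root at which it does not change sign. Hence $b_l=c_l^2$. ∎

We reduce from positive one-in-three satisfiability, which is NP-complete [10, Problem LO4]. An instance is a list of triples of Boolean variables. A solution makes exactly one variable in each triple true.

***Theorem 1:*** Consider the GT game (1), (5). From an instance of positive one-in-three satisfiability and a rational $\varepsilon\in(0,1/7)$, one can construct in polynomial time an interval and a piecewise rational structure with the following properties.

1. Some member with the true control weights has a unique FNE and satisfies $\|q_i-q_i^*\|_{C^1}\le\varepsilon$ for both players.
2. If the instance is solvable, some member has a unique FNE with $E\le\varepsilon$.
3. If it is unsolvable, every FNE of every member has $E>1/7$.

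Unless P = NP, no polynomial-time method is weakly trustworthy on these instances.

*Proof:* Let $\nu$ be the number of variables, and put $\delta=\min(1/16,\varepsilon/C_0)$. Define $\mathcal A$ by
$$b_l=\delta c_l\ \text{ for all }l,\qquad c_l+c_{l'}+c_{l''}=\delta\ \text{ for each triple }(l,l',l'').$$
It contains the point $d_0$ with $c_l=\delta/3$ and $b_l=\delta^2/3$. Gaussian elimination gives $d_1,\dots,d_m$. Each function in (7) has $O(\nu)$ pieces of bounded degree, so the construction takes polynomial time.

Lemma 4 applied to $d_0$ proves the first property. A solution $\zeta\in\{0,1\}^\nu$ gives the code $(\delta\zeta,\delta^2\zeta)\in\mathcal A$, and Lemma 4 proves the second.

If a member has an FNE with $E\le1/7$, Lemma 5 gives $c_l^2=\delta c_l$ for all $l$. Then $c/\delta\in\{0,1\}^\nu$ is a solution, which proves the third property.

Finally, suppose a polynomial-time method is weakly trustworthy. Fix a rational $\varepsilon$ that works for $\eta=1/7$. Run the method, compute the code of its output, and accept if and only if $c/\delta$ is a solution. This decides solvability in polynomial time. ∎

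Since $\varepsilon$ is written in binary, it may be exponentially small in the size of the satisfiability instance. The proof also shows that approximating the code of a good member to within less than $\delta/2$ is NP-hard, since rounding then recovers a solution.

*Remark 1:* The gap is visible in the single demonstration that starts at $x(0)=L$. Let $D$ be the supremum over time of its state and control errors.

For the member in the second property, the travel times $\int_x^Ld\xi/(\lambda\xi)$ differ from the GT ones by at most $C_0\delta\ln L$. Since $|\dot x^*|=O(L)$ and $|\dot u_i^*|=O(L^2)$, we obtain $D=O(\delta L^3)$. Decreasing $\delta$ by a polynomial factor gives $D\le\varepsilon$.

Conversely, any equilibrium trajectory visits every $x\in[2,L]$. If $D\le1$, comparison at that time gives $|\mu_1(x)-\mu_1^*(x)|=O(xD)$, so $|k_1(x)-k_1^*(x)|=O(D)$. By Lemma 5, $D$ exceeds an absolute positive constant for every unsolvable instance.

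### C. Methods That Depend Continuously on the Basis

The same encoding gives a lower bound without a complexity assumption. The obstruction is the absence of a continuous complex square root. Obstructions of this kind were used for root-finding algorithms by Smale [11].

***Theorem 2:*** Consider the GT game (1), (5) with $L=13$. For every $\varepsilon>0$ there is a family of structures $\psi^\theta$, analytic and $2\pi$-periodic in $\theta$, with four basis functions for player 1 and one for player 2, such that the following hold.

1. For every $\theta$, some member has a unique FNE with $E\le\varepsilon$.
2. If the output of a method depends continuously on the basis, then for some $\theta$ it does not return a member having an FNE with $E\le1/7$.
3. Run [1, Algorithm 1] with value bases $\phi_i=V_i^*$ and fixed evaluation points that give full column rank for all $\theta$. Then it fails in this sense for all but finitely many $\theta\in[0,2\pi)$. Such evaluation points exist.

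*Proof:* Let $\nu=3$ and $\delta=\min(1/16,\varepsilon/C_0)$. Define $\mathcal A_\theta$ by
$$2c_3=c_1+c_2,\qquad b_1-b_2=\delta^2\cos\theta,\qquad4b_3-b_1-b_2=\delta^2\sin\theta .$$
Its direction space has dimension three and does not depend on $\theta$. Fix a basis of it, and take the base point
$$c=0,\qquad b=\delta^2\big(\cos\theta,\ 0,\ (\cos\theta+\sin\theta)/4\big).$$
When $b_l=c_l^2$ and $2c_3=c_1+c_2$, the other two equations read
$$(c_1+\mathrm ic_2)^2=\delta^2e^{\mathrm i\theta}. \tag{8}$$
The solutions have $|c_l|\le\delta$, so Lemma 4 proves the first claim.

If a continuous method succeeded for every $\theta$, its code would be continuous and periodic. By Lemma 5 it would satisfy (8). The left side of (8) would then have even winding number about $0$, whereas the right side has winding number one. This proves the second claim.

The regression of player 1 in [1] has columns $\mu_1^{*2},\mu_2^{*2},\psi_1^\theta$. On $W_0$, the first three are $x^2$ times $K(g^*)^2$, $g^{*2}$ and $F(g^*,2)$. The coefficients of $g^{-1}$ and $g^{-2}$ show that these are independent. The other three columns vanish on $W_0$, are independent, and do not depend on $\theta$. Six suitable points thus give a block triangular matrix that is invertible for all $\theta$. The columns of player 2 are independent as well, since $K(g)^2$, $g^2$ and $1$ are.

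With full rank, the least-squares estimate $\beta_1(\theta)$ is analytic and periodic. So are its first entry $s$ and $Z=s(c_1+\mathrm ic_2)$, which is linear in $\beta_1$. Success at infinitely many $\theta\in[0,2\pi)$ would give $Z^2=s^2\delta^2e^{\mathrm i\theta}$ on $\mathbb R$. By analyticity, $Z=\pm s\delta e^{\mathrm i\theta/2}$ with one fixed sign. Periodicity then forces $s\equiv0$, which contradicts $s>0$ at a successful $\theta$. ∎

*Remark 2:* The second claim also covers ridge regression, and the online law of [1] when its initial value, probing signal and running time are fixed. The failure of the offline algorithm is not accompanied by a large residual. The true weights with $\beta_1=(1,0,0,0)^\top$ already give a residual of order $\delta^2$.

## IV. Inverse Differential Games with Known Control Weights

The GT of Section III passes through points where the linearized HJB equations are singular, and its good members satisfy exact equations. We now show that hardness can occur without either feature.

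*Assumption 2:* The weights $R_{ii}=1$ and $R_{ij}=0$ are known. Members have positive definite costs $Q_i=Q_i^0+\beta_i^\top\psi_i$, where the nominal cost $Q_i^0$ is given and $Q_i^0/x^2$ is $C^1$.

Write (2) as $\mathcal H(k)=q$, so that $q^*=\mathcal H(k^*)$. Then
$$\mathcal H(k+e)=\mathcal H(k)+J(k)e+B(e),\qquad J(k)=2\begin{bmatrix}\lambda&k_1\\k_2&\lambda\end{bmatrix},\qquad B_i(e)=e_i^2+2e_1e_2 .$$
We use the maximum norm. The *margin* of the GT is
$$\gamma=\inf_x\|J(k^*(x))^{-1}\|^{-1}.$$
For $\gamma>0$, define the residual
$$r(\beta)=\sup_x\big|J(k^*)^{-1}(q-q^*)\big|.$$
It is determined by the observed gains and is convex in $\beta=(\beta_1,\beta_2)$. Minimizing it over the members is a convex program. Unlike the regressions in [1], this program couples the players.

### A. Errors Below the Margin

The following bound is a standard contraction argument.

***Lemma 6:*** Let Assumptions 1 and 2 hold with $\gamma>0$. Suppose some member has an FNE with error $E_0\le\gamma/30$. Then $\inf r\le1.1E_0$, and every member with $r\le2E_0$ has an FNE with error at most $4E_0$.

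*Proof:* We have $|B(e)|\le3|e|^2$ and $\|DB(e)\|\le6|e|$. The given member therefore has $r\le E_0+3E_0^2/\gamma\le1.1E_0$.

Now let $r\le2E_0\le\gamma/15$. For each $x$, consider
$$e\mapsto J(k^*)^{-1}\big(q-q^*-B(e)\big).$$
This map sends the ball $|e|\le2r$ into itself and has Lipschitz constant at most $4/5$ there. Its fixed point is continuous in $x$, and is $C^1$ by the implicit function theorem. The gains $k=k^*+e$ solve (2).

It remains to check stability. Since $q_i^*>0$ for $x\neq0$, (2) gives $0\le k_i^*\le2\lambda^*$. Applying $J(k^*)$ to $(1,-1)^\top$ shows that $\gamma\le2\lambda^*$. Hence $\lambda\ge\lambda^*-4r>0$, and Lemma 1 applies. ∎

### B. Errors of the Order of the Margin

The range of Lemma 6 is optimal up to a constant factor.

***Theorem 3:*** There are absolute constants $C_1,\eta_0,\delta_0>0$ with the following property. For each rational $\delta\in(0,\delta_0]$ there is a GT game with dynamics (1) that has a unique FNE and margin $\gamma=\Theta(\delta)$ for all $L\ge2$. Given $L$ and a piecewise rational structure as in Assumption 2, it is NP-hard to distinguish the following cases.

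1. A nonempty open set of parameters gives members with a unique FNE and $E\le C_1\gamma$.
2. Every FNE of every member has $E>\eta_0$.

*Proof:* All implied constants are absolute. We choose $\eta_0$ small first, and then $\delta_0$.

*The GT.* Use (5) with $g^*=\frac12+(\frac12-\delta)S(x-1)$. Along $k=(K(g),g)$,
$$\det J=\frac{(1-g)\big(4+g(3g+2)(2-g)\big)}{g^2}.$$
The entries of $J$ are of order one for $g\in[1/2,1]$, so $\gamma=\Theta(\delta)$.

By fact (b), every FNE agrees with the GT for $x\le1$. Since $F_g\neq0$ along the GT, the implicit function theorem makes the set of agreement open. It is also closed, so the FNE is unique.

*A nonconvex constraint.* At $(g,p)=(1,2)$,
$$F_g=0,\quad F_{gg}=\tfrac92,\quad F_p=\tfrac32,\quad F_{gp}=-2,\quad F_{pp}=\tfrac12 .$$
Fix a rectangle around this point on which $F_{gg}\ge1$ and each $F(\cdot,p)$ has an interior minimizer. The minimizer and the minimum $M(p)$ are smooth in $p$. Since $M''(2)=F_{pp}-F_{gp}^2/F_{gg}=-7/18$,
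$$M(2+\xi)=\tfrac{27}{16}+\tfrac32\xi-\tfrac7{36}\xi^2+O(|\xi|^3). \tag{9}$$

*The structure.* Take an instance of 3-satisfiability [10] with three literals per clause. Let $\beta_1=v$ and $\beta_2=z$ each have one entry per variable. Let $\mathcal L$ consist of the affine forms $2\pm v_n$ and, for each clause, the form $2+\sum\pm v_n$ with the signs of its literals. Form the list of pairs
$$\left(\tfrac{27}{16}\pm\tfrac32\delta v_n-\tfrac16\delta^2,\ \ 2\pm\delta z_n\right)\quad\text{for each }n\text{ and each common sign}, \tag{10}$$
$$\left(\tfrac{27}{16}+\delta^2\ell(v),\ \ 2\right)\quad\text{for each }\ell\in\mathcal L. \tag{11}$$
Number them $T_1,\dots,T_\nu$, put $L=3\nu+4$, and set
$$(q_1,q_2)=q^*+\sum_l\chi_l\,(T_l-q^*).$$
Here $q_1$ is affine in $v$ and $q_2$ is affine in $z$, as Assumption 2 requires. The construction takes polynomial time.

*Satisfiable instances.* Let $v=z$ be a satisfying assignment with entries $\pm1$. Then $1\le\ell(v)\le5$ for all $\ell\in\mathcal L$. On every cell,
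$$q_1^*=\tfrac{27}{16}+\tfrac94\delta^2+O(\delta^3).$$
On a cell of type (10), equation (9) gives
$$q_1-M(q_2)=\delta^2\left[\tfrac94(1-\chi_l)-\tfrac16\chi_l+\tfrac7{36}\chi_l^2\right]+O(\delta^3).$$
The bracket decreases in $\chi_l\in[0,1]$ and is at least $1/36$. On a cell of type (11), the bracket is replaced by $\frac94(1-\chi_l)+\chi_l\ell(v)\ge1$.

Thus $0<q_1-M(q_2)=O(\delta^2)$ on every cell. Equation (4) therefore has a root $g=1+O(\delta)$ to the left of the minimizer, with $F_g<0$. This root is $C^1$ in $x$ and continues $g^*$ from $x\le4$. It defines an FNE with $E=O(\delta)$, which is unique by the argument used for the GT. The same estimates hold for all $(v,z)$ in a small neighborhood. This is the first case.

*Unsatisfiable instances.* We show that an FNE with $E\le\eta_0$ yields a satisfying assignment. On the windows $W_l$, $l\ge1$, such an FNE has
$$|k_2-1|\le\eta_0+\delta,\qquad |q_2-2|=|\mathcal H_2(k)-\mathcal H_2(k^*)|=O(\eta_0).$$
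So $(k_2,q_2)$ lies in the rectangle, and (4) gives $q_1\ge M(q_2)$.

The pairs (11) now give $\ell(v)\ge0$ for all $\ell\in\mathcal L$, and in particular $|v_n|\le2$. The pairs (10) give $|\delta z_n|=O(\eta_0)$ and, using both signs,
$$\tfrac32|v_n-z_n|\le\delta\left(\tfrac7{36}z_n^2-\tfrac16\right)+O(\delta^2|z_n|^3). \tag{12}$$
For small $\eta_0$, the right side is at most $|z_n|/2$. Hence $|z_n|\le3$. Then (12) yields $|v_n-z_n|=O(\delta)$ and $z_n^2\ge6/7-O(\delta)$, so $|v_n|>2/3$.

Assign truth values by the signs of the $v_n$. A violated clause would have $\ell(v)<2-3\cdot\frac23=0$, which is impossible. Unsatisfiable instances therefore fall in the second case. ∎

## V. Numerical Example

Take the game (5) with $\nu=1$, $L=7$ and $0<\delta\le1/16$. Consider the segment of costs with codes
$$(c,b)=(\zeta\delta,\zeta\delta^2),\qquad 0\le\zeta\le1.$$
By Lemma 4, all of them are within $O(\delta)$ of the true cost, and each has a unique FNE. The error is zero at $\zeta=0$ and $O(\delta)$ at $\zeta=1$.

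For $0<\zeta<1$ we have $b-c^2=\zeta(1-\zeta)\delta^2>0$. The root $y$ in Lemma 4 then keeps its sign across $W_1$, while the GT root changes sign. At $x=7$, the gain $k_2$ is the solution in $(1,2)$ of $H(g)=H(3/4)=133/576$.

| Cost | $k_1(7)$ | $k_2(7)$ |
|---|---|---|
| $\zeta\in\{0,1\}$ | $65/24\approx2.71$ | $0.75$ |
| $0<\zeta<1$ | $\approx1.70$ | $\approx1.46$ |

These values do not depend on $\delta$. Two costs reproduce the GT almost perfectly, while every strict convex combination of them has an error of at least one. Each window in Theorem 1 uses this effect to store one Boolean variable.

## VI. Conclusion

The guarantee that HJB-based IDG methods offer for exact cost structures has no general approximate counterpart. For two players and one state, no continuous method is weakly trustworthy, and no polynomial-time method is unless P = NP. This holds with exact data, exact value functions and a unique GT equilibrium. For the dynamics (1) with known control weights and a known nominal cost, a coupled convex residual is nearly optimal while the achievable error is a small fraction of the margin $\gamma$. At a constant multiple of $\gamma$, the problem is NP-hard. Whether hardness persists for standard bases, such as all monomials up to a given degree, remains open.
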